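# Counting the Facets of the Bipartite Boolean Quadric Polytope: Logarithmic Asymptotics for Every Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Bipartite Boolean Quadric Polytope* $\mathrm{BQP}^{m,n}$ is the convex hull of the points $(x,y,xy^T)$ with $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$. Sripratak, Punnen and Stephen listed $2^{O(m\log n)}$ of its facets. We determine the logarithm of the total number $\varphi(m,n)$ of facets to first order. With $N=\min\{n,2^m-m\}$,
$$\log_2\varphi(m,n)=(1+o(1))\,N\bigl(m\log_2(N\sqrt m)+\log_2 n\bigr)$$
as $n\to\infty$, uniformly in $1\le m\le n$. In particular, if $n$ is superpolynomial in $m$ and at most $2^m$, the polytope has $d^{(1-o(1))d}$ facets, where $d$ is its dimension. For $m\to\infty$ and $n\ge 2^m-m$, the facets form $2^{(1+o(1))m^22^m}$ symmetry classes.

*Key words and phrases.* Boolean quadric polytope, facets, 0/1-polytopes, Bell inequalities.

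## 1. Introduction

The *Bipartite Boolean Quadratic Programming Problem* asks for the maximum of a function $x^TQy+c^Tx+b^Ty$ over binary vectors $x$ and $y$. It includes the maximum weight biclique problem and the computation of the cut-norm; see [14] for further applications. Replacing each product $x_iy_j$ by a variable $z_{i,j}$ gives a linear program over
$$\mathrm{BQP}^{m,n}=\operatorname{conv}\{(x,y,xy^T):x\in\{0,1\}^m,\ y\in\{0,1\}^n\}.$$
This polytope is full-dimensional, of dimension $d=mn+m+n$. It is Padberg's Boolean quadric polytope [11] for the graph $K_{m,n}$. It is also the local polytope of a Bell experiment in which the two parties have $m$ and $n$ binary measurements, and there its facets are called tight Bell inequalities. We write $\varphi(m,n)$ for the number of facets. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

Sripratak, Punnen and Stephen [14] collected three families of facets: the trivial inequalities, the odd-cycle inequalities on 4-cycles, and extensions of the $I_{mm22}$ inequalities, which Avis and Ito [4] had shown to be facet-defining. For $m\le n$ their list has $2^{O(m\log n)}$ members. They also showed that rounding Padberg's clique and cut inequalities adds no facets to it. Avis, Imai, Ito and Sasaki [3] obtain further facets from those of cut polytopes by triangular elimination. Small cases are enumerated in [8], and the inequivalent facets in one recent construction are counted in [21].

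The closest recent result is due to Zambrini Cruzeiro and Gisin [19]. They proved that a facet involves at most $2^m-m$ of the variables $y_j$, and that this number is attained. The upper bound also appears in [15], and Yang and Qian [18] give generalizations and a procedure that generates all facets. These results determine the growth of $\varphi(m,n)$ when $m$ is fixed. We have not found in the literature an asymptotic formula for $\log\varphi(m,n)$ when $m$ grows. For comparison, Castillo and Ferroni [7] showed that the largest number of facets of a $d$-dimensional 0/1-polytope is $d^{(1-o(1))d}$.

Our main result, Theorem 3.6, covers all $1\le m\le n$. It states that, uniformly as $n\to\infty$,
$$\log\varphi(m,n)=(1+o(1))\,N\bigl(m\log(N\sqrt m)+\log n\bigr),\qquad N=\min\{n,2^m-m\}.\tag{1.1}$$
For $m\to\infty$ it gives the following three ranges.

| Range of $n\ge m$ | $\log\varphi(m,n)$, up to a factor $1+o(1)$ |
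|---|---|
| $n=m^{\alpha+o(1)}$ with $\alpha\ge1$ fixed | $\frac{2\alpha+1}{2\alpha+2}\,d\log d$ |
| $\log n/\log m\to\infty$ and $n\le2^m$ | $d\log d$ |
| $n\ge 2^m$ | $2^m(m^2+\log n)$ |

The upper bound combines [19] with a volume estimate. Bounding the facets of a 0/1-polytope by its volume is a standard method [20], and the volume of the cut polytope is estimated in [2].

Most of the work is in the lower bound. We encode data in a valid inequality and show that a suitable facet containing its face determines the data, up to a small ambiguity. One encoding handles $\log n\le(\log m)^2$ and another handles larger $n$.

The first encoding borrows several devices:

- the disjoint recovery sets of PIR codes [9];
- the subset design of Maddah-Ali and Niesen [10], viewed as a decomposition into induced matchings [1, 13];
- Behrend's choice of a sphere with many lattice points [5];
- permutations, which also underlie the count in [7].

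The second encoding uses Hamming codes and Tikhomirov's theorem on random sign matrices [16].

## 2. Basic Properties of Valid Inequalities for $\mathrm{BQP}^{m,n}$

We call the variables $x_i$ *rows* and the variables $y_j$ *columns*. On the vertices of $\mathrm{BQP}^{m,n}$, every affine function can be written uniquely as
$$s(x,y)=\ell_0(x)-\sum_{j=1}^n y_j\ell_j(x),$$
with $\ell_0,\dots,\ell_n$ affine. We call $s$ a *form* and identify it with the inequality $s\ge0$. This description is also used in [18, 19]. Write $t_+=\max\{t,0\}$.

**Definition 2.1.** Let $X\subseteq\{0,1\}^m$. A form $s$ is *valid on* $X$ if it is nonnegative on $X\times\{0,1\}^n$, that is, if
$$\ell_0(x)\ge\sum_{j\geq 1}\ell_j(x)_+\qquad(x\in X).$$
A point $x\in X$ is *tight* if equality holds. A form $s'$ *follows* $s$ on $X$ if it is valid on $X$ and vanishes at every zero of $s$ in $X\times\{0,1\}^n$. We omit "on $X$" when $X=\{0,1\}^m$.

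The affine functions belonging to $s'$ are denoted $\ell'_j$.

**Lemma 2.2.** *Let $s$ be valid on $X$, let $s'$ follow $s$ on $X$, and let $x$ be tight for $s$.*

(a) *For $j\ge1$, if $\ell_j(x)\ge0$ then $\ell'_j(x)\ge0$, and if $\ell_j(x)\le0$ then $\ell'_j(x)\le0$.*

(b) *We have $\ell'_0(x)=\sum_{j\ge1:\,\ell_j(x)>0}\ell'_j(x)$.*

*Proof.* The zeros of $s(x,\cdot)$ are the vectors $y$ with $y_j=1$ where $\ell_j(x)>0$ and $y_j=0$ where $\ell_j(x)<0$. Each of them minimizes $s'(x,\cdot)$, with value 0. Changing one coordinate gives (a). Taking $y_j=1$ exactly where $\ell_j(x)>0$ gives (b). □

**Lemma 2.3.** *Let $s$ be valid and let $\lambda$ be a linear functional on forms with $\lambda(s)>0$. Then some facet-defining form $F$ follows $s$ and has $\lambda(F)=1$.*

*Proof.* The polytope is bounded and full-dimensional, so $s$ is a sum of facet-defining forms. Each summand vanishes at all zeros of $s$, and $\lambda$ is positive on at least one of them. Rescale that summand. □

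A facet remains a facet when rows and columns with zero coefficients are added [14, Corollary 2.10]. Hence $\varphi$ is nondecreasing in both arguments.

### 2.1. An Upper Bound

We use the case of binary outcomes of [19, Theorem 1]. Let $m\ge2$ and $K=2^m-m$. That theorem says that every facet of $\mathrm{BQP}^{m,n}$ is obtained by adding zero columns to a facet with at most $K$ columns. It also says that some facet of $\mathrm{BQP}^{m,K}$ has no zero column. Consequently,
$$\binom nK\le\varphi(m,n)\le\binom nK\varphi(m,K)\qquad(n\ge K).\tag{2.1}$$
This also holds for $m=1$, where the only facets are the $4n$ trivial ones [14, Proposition 2.6].

**Proposition 2.4.** *For $1\le m\le n$,*
$$\log\varphi(m,n)\le mn\log(44n\sqrt m)+(m+n+1)\log(4mn).$$

*Proof.* Fix a vertex. The pyramids with this apex over the facets not containing it have disjoint interiors. Each is a lattice polytope, so it has volume at least $1/d!$. Every facet misses one of any $d+1$ affinely independent vertices. Therefore
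$$\varphi(m,n)\le(d+1)!\,\operatorname{vol}(\mathrm{BQP}^{m,n}).$$

The change from 0/1 variables to $\pm1$ variables is affine with determinant $2^{m+n}4^{mn}$. It maps the polytope into $[-1,1]^{m+n}\times C$, where $C\subset\mathbb R^{mn}$ is the convex hull of the rank-one sign matrices. Hence $\operatorname{vol}(\mathrm{BQP}^{m,n})\le\operatorname{vol}(C)$.

Let $B$ be the Euclidean unit ball and $g$ a standard Gaussian vector in $\mathbb R^{mn}$. Urysohn's inequality [12, Chapter 1] states that
$$\Bigl(\frac{\operatorname{vol}C}{\operatorname{vol}B}\Bigr)^{1/(mn)}\le\frac{\mathbb E\max_{w\in C}\langle g,w\rangle}{\mathbb E\|g\|}.$$
The set $C$ has at most $2^{2n}$ vertices, each of norm $\sqrt{mn}$, so the numerator is at most $2n\sqrt m$. Also $\mathbb E\|g\|\ge\sqrt{2mn/\pi}$ and $(\operatorname{vol}B)^{1/(mn)}\le\sqrt{2\pi e/(mn)}$. It follows that $\operatorname{vol}(C)\le(11/\sqrt m)^{mn}$. Finally, $(d+1)!\le(4mn)^{d+1}$. □

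### 2.2. Restricting the Row Vectors

It is easier to design inequalities that need only be valid on a chosen set $X$. We show that such inequalities can be converted to facets with few additional variables, provided that $X$ has a short description. The first step forces a block of coefficients to remain zero.

**Lemma 2.5.** *Let $s$ be a valid form in which $x_iy_j$ has coefficient zero for all $(i,j)\in I'\times J'$. There is a valid form $\hat s$, with one new row and one new column, that equals $s$ when the new variables are zero and has the following property. In every form vanishing at all zeros of $\hat s$, the coefficients on $I'\times J'$ are zero.*

*Proof.* Write $s=s(0,0)+A(x)+B(y)+x^TQy$ with $A$ and $B$ linear. Let $\alpha$ be the new row and $\beta$ the new column, and put
$$\hat s=s+\beta\Bigl(H+H\sum_{i\notin I'}x_i-A(x)\Bigr)+\alpha\Bigl(H+H\sum_{j\notin J'}y_j-B(y)\Bigr)-\alpha\beta\bigl(2H+s(0,0)\bigr).$$
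For large $H$, we have $\hat s\ge s$ whenever $\alpha\beta=0$. For $\alpha=\beta=1$,
$$\hat s=x^TQy+H\Bigl(\sum_{i\notin I'}x_i+\sum_{j\notin J'}y_j\Bigr).$$
This is nonnegative for large $H$, and it vanishes whenever $x$ is supported in $I'$ and $y$ in $J'$. A form vanishing on that subcube has zero coefficients on $I'\times J'$. □

**Definition 2.6.** A set $X\subseteq\{0,1\}^m$ is *$k$-definable* if there is a valid form $\Gamma(x,\xi;\eta)$, with rows $(x,\xi)\in\{0,1\}^{m+k}$ and columns $\eta\in\{0,1\}^k$, such that
$$X=\{x:\Gamma(x,\xi;\eta)=0\text{ for some }\xi,\eta\}.$$

**Proposition 2.7.** *Let $X\subseteq\{0,1\}^m$ be $k$-definable. There is a linear map $\Pi$ from forms on $\mathrm{BQP}^{m+k+3,n+k+3}$ to forms on $\mathrm{BQP}^{m,n}$ with the following property. If $s$ is valid on $X$ and $\lambda$ is a linear functional with $\lambda(s)>0$, then there is a facet-defining form $F$ such that $\Pi F$ follows $s$ on $X$ and $\lambda(\Pi F)=1$.*

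*Proof.* Take rows $(x,\xi,x_0)$ and columns $(y,\eta,y_0)$, and define
$$t=y_0\ell_0(x)-\sum_{j\ge1}y_j\ell_j(x)+H\Bigl[\Gamma(x,\xi;\eta)+x_0+y_0-2x_0y_0+(1-x_0)\sum_{j\ge1}y_j\Bigr].$$
The bracket is nonnegative. It vanishes exactly when $\Gamma=0$ and either $x_0=y_0=1$, or $x_0=y_0=0$ and $y=0$. In these two cases $t$ equals $s(x,y)$ and 0, respectively. Thus $t$ is valid for large $H$.

The form $t$ has no terms $x_0\eta_l$, and no terms $\xi_ly_j$ with $j\ge0$. Apply Lemma 2.5 to these two blocks in turn to obtain $\hat t$. In the rest of the proof, the four variables added in this way are set to zero. Define
$$\Pi F(x,y)=F(x,0,1;\,y,0,1)-F(x,0,0;\,0,0,0).$$
Then $\Pi\hat t=s$. By Lemma 2.3, some facet-defining $F$ follows $\hat t$ and has $\lambda(\Pi F)=1$.

By Lemma 2.5, $F$ has no terms in the two blocks. Hence, for all $\xi$ and $\eta$,
$$\Pi F(x,y)=F(x,\xi,1;\,y,\eta,1)-F(x,\xi,0;\,0,\eta,0).$$
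Given $x\in X$, choose $\xi,\eta$ with $\Gamma(x,\xi;\eta)=0$. The last term vanishes, since it is evaluated at a zero of $t$. The first term is nonnegative, and it vanishes if $s(x,y)=0$. □

The next lemma supplies definable sets. It uses the familiar quadratic penalty for a product of binary variables [6].

**Lemma 2.8.** *Consider a Boolean circuit of AND and NOT gates with $k$ wires, including the inputs and an acceptance wire. Let $\Omega\subseteq\{0,1\}^k$ be the set of wire values on accepted inputs. Suppose that $A_0,\dots,A_m$ are affine functions such that, on $\Omega$, none of $A_1,\dots,A_m$ vanishes and $A_0=\sum_{i\ge1}(A_i)_+$. Define $x(\eta)\in\{0,1\}^m$ by setting $x(\eta)_i=1$ exactly when $A_i(\eta)>0$. Then $\{x(\eta):\eta\in\Omega\}$ is $k$-definable.*

*Proof.* Add the following terms:

- $ab-2ac-2bc+3c$ for each gate $c=a\wedge b$;
- $2ab-a-b+1$ for each gate $b=\neg a$;
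- one minus the acceptance wire.

The sum is nonnegative on $\{0,1\}^k$ and vanishes exactly on $\Omega$. Replace each product $\eta_l\eta_{l'}$ in it by $\xi_l\eta_{l'}$ to obtain a form $G(\xi;\eta)$. Put
$$\Gamma=A_0(\eta)-\sum_{i\ge1}x_iA_i(\eta)+HG(\xi;\eta)+H'\sum_l(\xi_l+\eta_l-2\xi_l\eta_l).$$
Choose $H$ large and then $H'$ large. Then $\Gamma>0$ unless $\xi=\eta\in\Omega$. In that case $\Gamma\ge0$, with equality exactly for $x=x(\eta)$. □

## 3. Families of Facet-defining Inequalities

### 3.1. Facets from Permutations and Spheres

The first family treats $m\le n$ with $\log n\le(\log m)^2$. It stores nearly $\log n$ bits per coefficient in the relative order of the coefficients. It stores nearly $\frac12\log m$ further bits per coefficient in small perturbations.

Fix an integer $r\ge3$ and let $m$ be large. In this subsection, implied constants may depend on $r$. Choose a prime $p\in[\sqrt m,2\sqrt m]$ and put
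$$p'=\Bigl\lfloor\frac{(1-1/r)m}{r^2p}\Bigr\rfloor,\qquad M=\lfloor m^{1/2-1/r}\rfloor,\qquad L=\Bigl\lfloor(1-1/r)\,n\Big/\binom{r^2}{r-1}\Bigr\rfloor.$$
Let $P=\{0,\dots,p'-1\}\times\mathbb F_p\subseteq\mathbb F_p^2$. A *line* is a set $\{(t,\mu t+\beta):0\le t<p'\}$ with $\mu\in[M]$ and $\beta\in\mathbb F_p$. Each $i\in P$ lies on one line $\Lambda_\mu(i)$ of each slope $\mu$. Two of these lines share only the point $i$.

Among the at most $rM^2$ values of $\|q\|^2$ on $[M]^r$, choose a most frequent one, $\rho$. Then
$$\Sigma=\{q\in[M]^r:\|q\|^2=\rho\}\quad\text{satisfies}\quad|\Sigma|\ge M^{r-2}/r.$$

Let $h$ be the least integer with $2^h>8rM^2L^2$. A *register* consists of $2h+1$ rows with assigned weights: a *spare row* of weight 1, and rows of weights $\pm2^0,\dots,\pm2^{h-1}$. For each $0\le f<h$ it has two *null vectors*. The first selects the two rows of weights $\pm2^f$. The second selects the spare row and the rows of weights $2^0,\dots,2^{f-1},-2^f$. By induction on $f$, a linear function on the register that vanishes on all null vectors is a multiple of the weight function.

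**Rows and columns.** Throughout, $a\in[r^2]$, while $T$ and $U$ denote subsets of $[r^2]$ of sizes $r-1$ and $r$. The columns are the pairs $(T,l)$ with $l\in[L]$. Those with the same $T$ form *block* $T$.

For each $a$ there is a *group* of rows. It contains a row for each point $i\in P$, a row for each line $\Lambda$, a *ruler row*, and a register. The unit vectors of the first three kinds of rows are $e_{a,i}$, $e_{a,\Lambda}$ and $e_{a,*}$. Outside the groups there is a *main register*, and a *switch row* with unit vector $o_T$ for each $T$.

For an integer $0\le u<2^h$, let $\langle u\rangle_a$ be its binary expansion in the register of group $a$, and let $\langle u\rangle_0$ be its expansion in the main register. Define
$$\kappa_{a,\Lambda}=e_{a,\Lambda}+\sum_{i\in\Lambda}e_{a,i},\qquad w_a(i,v)=\sum_{\mu=1}^v\kappa_{a,\Lambda_\mu(i)}-v\,e_{a,i},\qquad O_a=\sum_{T\not\ni a}o_T,$$
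where $v\in[M]$. All of these are 0/1 vectors. A linear function that vanishes on the vectors $\kappa_{a,\Lambda}$ takes the same value on $w_a(i,v)$ as on $-v\,e_{a,i}$. This lets a binary vector multiply a coefficient by $v$.

Put $g(c)=\sum_{l\in[L]}(l-c)_+$, which equals $(L-c)(L-c+1)/2$ for $0\le c\le L$. Let $X$ consist of the following vectors.

- **(X1)** The zero vector, all $\kappa_{a,\Lambda}$, all null vectors of all registers, and all $o_T$.
- **(X2)** The vectors $O_a+e$, where $e$ is the unit vector of a row of group $a$.
- **(X3)** The vectors $O_a-o_T+e_{a,*}+\langle c\rangle_a+\langle 8Mg(c)\rangle_0$, where $a\notin T$ and $0\le c\le L$.
- **(X4)** For each $U$, each $i\in P$, $0\le c<L$ and $v\in[M]^U$, the vector
$$x(U,i,c,v)=\sum_{a\in U}\bigl(w_a(i,v_a)+\langle cv_a\rangle_a\bigr)+\sum_{T\not\subset U}o_T+\Bigl\langle4M(L-c)^2\sum_{a\in U}v_a+\|v\|^2+\rho\Bigr\rangle_0.$$

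**Lemma 3.1.** *The set $X$ is $k$-definable with $k=o(m)$.*

*Proof.* A vector $x\in X$ is specified by its type and its parameters, which take $O(\log n)$ bits. We use a circuit that accepts the legal specifications and computes:

1. the entries of $x$ in all rows other than point rows;
2. the binary digits of the number of ones of $x$ in point rows;
3. bits $\gamma_{a,\Lambda}$ that mark lines, and bits $\nu_{a,t}$ that mark first coordinates $0\le t<p'$.

The marks in group $a$ depend on the set of points that $x$ selects there.

- For the empty set, nothing is marked.
- For a line, that line is marked.
- For a single point, one line through it is marked, together with all first coordinates other than its own.
- For the points of $w_a(i,v)$, the $v$ lines and the first coordinate of $i$ are marked.

For the point row $(a,i)$ with $i=(i_1,i_2)$, take
$$A_{a,i}=\sum_{\Lambda\ni i}\gamma_{a,\Lambda}-M\nu_{a,i_1}-\tfrac12.$$
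This equals $\frac12$ when $x$ selects the row and is negative otherwise. For any other row, take the corresponding wire minus $\frac12$. The sum of the positive parts is half the number of ones of $x$, which is affine in the wires. Thus Lemma 2.8 applies.

There are $O(Mp+\log n)$ outputs. Each requires a bounded number of arithmetic operations and comparisons on integers of $O(\log n)$ bits. Hence $k\le m^{1-1/r}(\log n)^{O(1)}=o(m)$. □

**The inequalities.** A *datum* consists of

- a permutation $\pi_{a,T,i}$ of $[L]$ for each $a\notin T$ and $i\in P$;
- a vector $q(U,i,c)\in\Sigma$ for each $U$, $i\in P$ and $0\le c<L$, with coordinates labelled by the elements of $U$ in increasing order.

Set $q(U,i,L)=0$. For $U=T\cup\{a\}$ and $\pi=\pi_{a,T,i}$, define
$$Q_{a,T,i}(l)=\pi(l)-\frac12+\frac{q_a(U,i,\pi(l)-1)-q_a(U,i,\pi(l))}{4M}.$$
Then $\pi(l)-1<Q_{a,T,i}(l)<\pi(l)$. The perturbations telescope, giving
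$$\sum_{l\in[L]}\bigl(Q_{a,T,i}(l)-c\bigr)_+=\frac{(L-c)^2}2+\frac{q_a(U,i,c)}{4M}\qquad(0\le c<L).\tag{3.1}$$

We associate a form $s$ with the datum. Its function $\ell_0$ is the weight function of the main register divided by $8M$. The function $\ell_{T,l}$ is linear and has coefficient $-H$ on the switch row of $T$. In each group $a\notin T$, its coefficients are

- $-Q_{a,T,i}(l)$ on the point row $i$;
- $\sum_{i\in\Lambda}Q_{a,T,i}(l)$ on the line row $\Lambda$;
- $l$ on the ruler row;
- the negatives of the weights on the register.

All its other coefficients are zero. We take $H$ so large that $\ell_{T,l}(x)<0$ whenever $x\in X$ selects the switch row of $T$.

**Lemma 3.2.** *The form $s$ is valid on $X$. All vectors in (X1)–(X3) are tight, and so is $x(U,i,c,v)$ for $v=q(U,i,c)$.*

*Proof.* On (X1) and (X2), $\ell_0$ vanishes. Each $\ell_{T,l}$ is negative there if its switch is selected, and is zero otherwise.

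At the vector in (X3) with parameters $a,T,c$, we have $\ell_{T,l}=l-c$ and $\ell_0=g(c)$. The blocks indexed by sets containing $a$ have value zero, and all other blocks are negative. So this vector is tight.

At $x=x(U,i,c,v)$, the blocks $T\not\subset U$ are negative. Block $T=U\setminus\{a\}$ ignores the groups in $T$, and $x$ is zero on the groups outside $U$. Hence
$$\ell_{T,l}(x)=v_a\bigl(Q_{a,T,i}(l)-c\bigr).$$
With $q=q(U,i,c)$, equation (3.1) and $\|q\|^2=\rho$ give
$$\ell_0(x)-\sum_{T,l}\ell_{T,l}(x)_+=\frac{\|v\|^2+\rho-2\,q\cdot v}{8M}=\frac{\|v-q\|^2}{8M}.\qquad\square$$

Let $\lambda(s')$ be $8M$ times the coefficient in $\ell'_0$ of the spare row of the main register. Thus $\lambda(s)=1$ for every datum. Put
$$D=r\binom{r^2}{r}|P|\,L,$$
the number of coefficients $Q_{a,T,i}(l)$.

**Lemma 3.3.** *A form $s'$ with $\lambda(s')=1$ follows, on $X$, the forms of at most $4^D$ data.*

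*Proof.* Suppose that $s'$ follows the form $s$ of some datum. We apply Lemma 2.2 at the tight vectors of Lemma 3.2.

**Claim 1.** *We have $\ell'_0=\ell_0$. Moreover, $\ell'_{T,l}$ is linear and vanishes on all $\kappa_{a,\Lambda}$, on the switches other than $o_T$, on the groups $a\in T$, and on the main register.*

The vectors (X1) show that $\ell'_0$ and all $\ell'_{T,l}$ are linear, vanish on the $\kappa_{a,\Lambda}$, and restrict to a multiple of the weight function on each register. They also show that $\ell'_0$ vanishes on all switches, and that $\ell'_{T,l}$ vanishes on those other than $o_T$.

Next, (X2) shows that $\ell'_0$ vanishes on all groups, and that $\ell'_{T,l}$ vanishes on the groups $a\in T$. Since $\lambda(s')=1$, we obtain $\ell'_0=\ell_0$.

Finally, choose $a\in T$ and $T'\not\ni a$. The function $\ell_{T,l}$ vanishes at the vector in (X3) with parameters $a,T',0$, so $\ell'_{T,l}$ does too. Therefore $\ell'_{T,l}(\langle8Mg(0)\rangle_0)=0$. As $g(0)>0$, the function $\ell'_{T,l}$ vanishes on the main register. This proves the claim.

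**Claim 2.** *For $a\notin T$, the functions $\ell'_{T,l}$ and $\ell_{T,l}$ agree on the register of group $a$.*

On this register, $\ell'_{T,l}$ is $-\beta_l$ times the weight function, for some $\beta_l$. By Claim 1, its value at the vector in (X3) with parameters $a,T,c$ has the form $\alpha_l-\beta_lc$. It vanishes for $c=l$, so $\alpha_l=\beta_ll$. Lemma 2.2(b) now gives
$$\sum_{l>c}\beta_l(l-c)=g(c)=\sum_{l>c}(l-c).$$
Taking $c=L-1,\dots,0$ in turn shows that every $\beta_l$ equals 1. This proves the claim.

Put $Q'_{a,T,i}(l)=-\ell'_{T,l}(e_{a,i})$, a number determined by $s'$. The two claims imply
$$\ell'_{T,l}\bigl(x(U,i,c,v)\bigr)=v_a\bigl(Q'_{a,T,i}(l)-c\bigr)\qquad(T=U\setminus\{a\}).\tag{3.2}$$

We first recover the permutations. Apply Lemma 2.2(a) to (3.2) with $v=q(U,i,c)$. For every $0\le c<L$, it gives $Q'_{a,T,i}(l)\ge c$ if $\pi_{a,T,i}(l)>c$, and $Q'_{a,T,i}(l)\le c$ otherwise. This leaves at most two possibilities for each value $\pi_{a,T,i}(l)$, hence at most $2^D$ for all the permutations.

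To recover the vectors, fix $U,i,c$, write $x=x(U,i,c,v)$, and consider
$$v\longmapsto\ell'_0(x)-\sum_{T\subset U}\sum_{l\in[L]}\ell'_{T,l}(x)_+ .$$
This function is determined by $s'$. It is nonnegative by validity, and it vanishes at $q(U,i,c)$ by Lemma 2.2. By Claim 1 and (3.2), it is $\|v\|^2/(8M)$ plus an affine function of $v$. Such a function has at most $2^r$ minimizers in $[M]^U$. There are $D/r$ triples $(U,i,c)$, so the vectors have at most $2^D$ possibilities in total. □

**Theorem 3.4.** *As $m\to\infty$, uniformly for $n\ge m$ with $\log n\le(\log m)^2$,*
$$\log\varphi(m,n)\ge(1-o(1))\,mn\log(n\sqrt m).$$

*Proof.* The construction uses at most $(1-1/r)m+o(m)$ rows and $(1-1/r)n$ columns. By Lemma 3.1, Proposition 2.7 adds $o(m)$ of each, so the totals are at most $m$ and $n$.

That proposition assigns a facet to each datum. Neither $\Pi$ nor $\lambda$ depends on the datum, and the condition $\lambda(\Pi F)=1$ fixes the scale of $F$. By Lemma 3.3, each facet is therefore assigned to at most $4^D$ data.

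The number of data is $(L!)^{D/L}|\Sigma|^{D/r}$. Using $L!\ge(L/3)^L$ and $r^{1/r}\le2$, we obtain
$$\varphi(m,n)\ge\bigl(LM^{1-2/r}/24\bigr)^D.$$
Since $r\binom{r^2}r=(r^2-r+1)\binom{r^2}{r-1}$, we have $D\ge(1-1/r)^3mn$ for large $m$. Also
$$\log(LM^{1-2/r})\ge(1-2/r)^2\log(n\sqrt m)-O(1).$$
Hence $\log\varphi(m,n)\ge(1-8/r)\,mn\log(n\sqrt m)$ for large $m$. As $r$ was arbitrary, the theorem follows. □

### 3.2. Facets from Hyperplanes Spanned by the Cube

For larger $n$, each column will store a hyperplane. We cannot use Proposition 2.7 here: when $n$ is near $2^m$, giving up even one row halves the number of columns that a facet can use. We work on the whole cube instead.

We first need a supply of hyperplanes. Tikhomirov [16] proved that a uniformly random $k\times k$ sign matrix is singular with probability $\vartheta_k=(1/2+o(1))^k$. The relation between this probability and the number of cube vertices on a random spanned hyperplane is studied in [17].

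**Lemma 3.5.** *As $k\to\infty$, there are at least $2^{(1-o(1))k^2}$ pairwise nonproportional vectors $w\in\mathbb R^k$ with positive entries such that $w^\perp$ is spanned by sign vectors, and $w\cdot\sigma$ takes at least $2^{(1-o(1))k}$ values on $\sigma\in\{\pm1\}^k$.*

*Proof.* Choose $k-1$ independent uniformly random sign vectors. With probability at least $1-k\vartheta_{k-1}=1-o(1)$, all maximal minors of their matrix are nonzero. In that case they span a hyperplane whose normal has no zero entry.

The expected number of sign vectors in their span is at most $2^k\vartheta_k=2^{o(k)}$. By Markov's inequality, with probability at least $1/4$ the minors are nonzero and the span contains at most $2^{k+1}\vartheta_k$ sign vectors. Each hyperplane so obtained arises from $2^{o(k^2)}$ tuples. There are therefore at least $2^{(1-o(1))k^2}$ of them.

Fix $0<\delta<1/2$. Consider a hyperplane $w^\perp$, spanned by sign vectors, for which $w\cdot\sigma$ takes at most $2^{(1-2\delta)k}$ values. Some level set contains at least $2^{2\delta k}$ sign vectors. Put $j=\lfloor\delta k\rfloor$ and choose affinely independent $\tau_0,\dots,\tau_j$ from this level set. An affine subspace of dimension $i$ contains at most $2^i$ sign vectors. So, for large $k$, there are at least $2^{\delta k}$ choices at each step, and at least $2^{\delta^2k^2}$ in total.

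Complete $\tau_1-\tau_0,\dots,\tau_j-\tau_0$ to a basis of $w^\perp$ with $k-1-j$ sign vectors. These vectors and $\tau_0,\dots,\tau_j$ form a list of $k$ sign vectors that determines $w^\perp$. There are $2^{k^2}$ lists, so there are at most $2^{(1-\delta^2)k^2}$ such hyperplanes. Discarding them removes a vanishing fraction of our supply, and we may let $\delta\to0$ slowly.

Finally, replace the entries of each normal by their absolute values. This preserves the required properties and loses a factor of at most $2^k$ in the count. □

We now construct the second family. Let $m\to\infty$ with $\log n\ge(\log m)^2$, and put $N=\min\{n,2^m-m\}$. Then $\log m=o(\log N)$.

Fix $t\ge7$ such that $t+1$ is a power of 2, and let $C\subset\{0,1\}^t$ be the Hamming code. It has $2^t/(t+1)$ words, and every $a\notin C$ is adjacent to exactly one codeword $\bar a$. The coordinates of a random codeword are uniform and pairwise independent, so $C$ affinely spans $\mathbb R^t$.

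Write $x=(a,b)$ with $a\in\{0,1\}^t$ and $b\in\{0,1\}^{m'}$, where $m'=m-t$. Put
$$k=\lfloor\log(N/m^2)\rfloor=(1-o(1))\log N,$$
so that $2\le k\le m'$ for large $m$. Let $Z$ be the set of vectors $b$ with at most one 1 among their last $m'-k$ coordinates. Then $|Z|\le N/m$, and $Z$ affinely spans $\mathbb R^{m'}$. For $i=1,2$, the set $Z\cap\{b_i=1\}$ affinely spans the hyperplane $b_i=1$.

**The stored hyperplanes.** For every $u\in\{0,1\}^{m'}$ there is a family $\mathcal H_u$ of at least $2^{(1-o(1))km}$ pairwise nonproportional affine functions $h(b)$ such that

(i) the zeros of $h$ in $Z$ affinely span the hyperplane $h=0$;

(ii) $h(b)\le h(u)-1$ for every binary $b\ne u$.

To see this, take $w$ from Lemma 3.5 and put
$$h(b)=\sum_{i\le k}(2u_i-1)w_i(2b_i-1)+\sum_{i>k}c_ib_i,$$
where each $c_i$ is a nonzero value of $w\cdot\sigma$ with sign $2u_i-1$. The set of values is symmetric about zero, so each $c_i$ has at least $2^{(1-o(1))k}$ choices. This gives the stated number of functions.

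In the variables $2b_i-1$, the zeros whose last $m'-k$ coordinates vanish are closed under negation. They therefore span an affine space of dimension $k-1$. For each $i>k$ there is a further zero in $Z$ with $b_i=1$, which proves (i). The unique maximizer of $h$ on the cube is $u$, and a positive rescaling gives (ii).

**The inequalities.** For a subcube $S$, let $\chi_S(x)=1-\operatorname{dist}(x,S)$, using Hamming distance. This function is affine. It equals 1 on $S$, vanishes at distance one from $S$, and is negative elsewhere.

Write $S_a=\{a\}\times\{0,1\}^{m'}$. Fix distinct $a_1,a_2\notin C$ and define three disjoint subcubes
$$R_0=\{b=0\},\qquad R_1=\{a=a_1,\ b_1=1\},\qquad R_2=\{a=a_2,\ b_2=1\}.$$
At least $2^m\bigl(1-\frac1{t+1}-2^{-t}\bigr)-2^t$ points $(a,u)$ have $a\notin C$ and lie outside these subcubes. For large $m$ we can therefore fix a set $Y$ of $N'=\lceil(1-2/t)N\rceil$ such points.

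Let $\ell_0=H+1$, with $H$ chosen below. In fixed positions, place the following $o(N)$ *auxiliary columns*:

- $H\chi_{S_a}$ for each $a\notin C$;
- $\chi_{R_0}$, $\chi_{R_1}$ and $\chi_{R_2}$;
- $\gamma_x\chi_{\{x\}}$ for each $x\in C\times Z$, with $\gamma_x>0$ chosen below.

A *datum* now assigns to each $(a,u)\in Y$ a function $h\in\mathcal H_u$ and a nonauxiliary column $j$, using different columns for different points. If $a$ and $\bar a$ differ in coordinate $f$, put
$$\ell_j(a',b)=h(b)-(h(u)-1)\,\mathbf 1[a'_f=a_f]-H'\,\bigl|\{i\ne f:a'_i\ne a_i\}\bigr|.$$
This is affine in $(a',b)$. It equals $h(b)$ on $S_{\bar a}$. On $S_a$ it equals 1 at $(a,u)$ and is nonpositive at the other points, by (ii). Choose $H'$ so large that it is negative on all remaining subcubes $S_{a'}$. The unused columns are zero.

On $S_a$ with $a\notin C$, the sum $\sum_{j\ge1}(\ell_j)_+$ equals $H$ plus the indicator of $R_0\cup R_1\cup R_2\cup Y$. On $S_a$ with $a\in C$, the columns other than the $\gamma_x\chi_{\{x\}}$ contribute an amount bounded independently of $H$. Choose $H$ larger than this bound, and choose each $\gamma_x$ to make $x$ tight. We obtain a valid form $s$ for which all points of
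$$(C\times Z)\cup R_0\cup R_1\cup R_2\cup Y$$
are tight.

**Recovering the datum.** Denote the auxiliary columns by their subcubes. By Lemma 2.3, there is a facet-defining form $s'$ that follows $s$ and satisfies $\ell'_{R_0}(0)=1$. We show that $s'$ determines the datum.

Lemma 2.2(a), applied on $C\times Z$, gives three facts.

- The function $\ell'_{S_a}$ vanishes on $\{\bar a\}\times Z$, so it does not depend on $b$.
- The function $\ell'_{R_0}$ vanishes on $C\times\{(1,0,\dots,0)\}$, so it does not depend on $a$. Thus it equals 1 on $R_0$.
- For $i=1,2$, the function $\ell'_{R_i}$ vanishes on $\{\bar a_i\}\times(Z\cap\{b_i=1\})$, so it is constant on $R_i$.

By Lemma 2.2(b), $\ell'_0=\ell'_{S_{a_i}}+\ell'_{R_i}$ on $R_i$. Hence $\ell'_0$ is constant on $R_1$ and on $R_2$, and so it does not depend on $b$. Applying Lemma 2.2(b) at $(a,0)$ now shows that
$$\ell'_0-\ell'_{S_a}=1\quad\text{throughout }S_a\qquad(a\notin C).$$

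Let $(a,u)\in Y$ have column $j$ and function $h$. The only positive columns of $s$ at this point are $S_a$ and $j$, so $\ell'_j(a,u)=1$. By Lemma 2.2(a), every other nonauxiliary column of $s'$ is nonpositive there. Thus $s'$ determines $j$.

By (i) and Lemma 2.2(a), $\ell'_j(\bar a,\cdot)$ is a scalar multiple of $h$. Since $\ell'_j(a,0)\le0$ and $\ell'_j(a,u)=1$, the function $\ell'_j$ depends on $b$. The scalar is therefore nonzero, and $s'$ determines $h$.

Distinct data thus give distinct facets. For large $m$, the number $n'$ of nonauxiliary columns is at least $\max\{N',n/2\}$. The columns can be assigned in
$$n'(n'-1)\cdots(n'-N'+1)\ge(n'/3)^{N'}$$
ways. Consequently,
$$\log\varphi(m,n)\ge N'\bigl((1-o(1))km+\log(n/6)\bigr).$$
Since $t$ can be arbitrarily large, we have proved that
$$\log\varphi(m,n)\ge(1-o(1))\,N(m\log N+\log n)\tag{3.3}$$
as $m\to\infty$, uniformly for $\log n\ge(\log m)^2$.

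### 3.3. The Number of Facets

**Theorem 3.6.** *Put $N=\min\{n,2^m-m\}$ and*
$$\Phi(m,n)=N\bigl(m\log(N\sqrt m)+\log n\bigr).$$
*For every $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and $1\le m\le n$,*
$$(1-\varepsilon)\,\Phi(m,n)\le\log\varphi(m,n)\le(1+\varepsilon)\,\Phi(m,n).$$

*Proof.* It suffices to show that $\log\varphi/\Phi\to1$ along sequences with $n\to\infty$ in which $m$ is either constant or tends to infinity.

If $m$ is constant, (2.1) shows that both $\log\varphi$ and $\Phi$ equal $(2^m-m)\log n+O(1)$.

Suppose that $m\to\infty$. Since $N\ge m$, equation (2.1) and Proposition 2.4 give
$$\log\varphi(m,n)\le N\log n+\log\varphi(m,N)\le\Phi+O(mN+N\log N)=(1+o(1))\Phi.$$
For the lower bound there are two cases.

**Case 1: $\log n\le(\log m)^2$.** Here $N=n$ for large $m$, and $\Phi=(1+o(1))mn\log(n\sqrt m)$. Apply Theorem 3.4.

**Case 2: $\log n>(\log m)^2$.** Here $\log(N\sqrt m)=(1+o(1))\log N$. Apply (3.3). □

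Call two facets *equivalent* if one can be obtained from the other by permuting rows, permuting columns and complementing variables. Let $\psi(m,n)$ be the number of equivalence classes.

**Corollary 3.7.** *As $m\to\infty$, uniformly in $n\ge m$,*
$$\log\psi(m,n)=(1+o(1))\,Nm\log(N\sqrt m).$$
*In particular, $\psi(m,n)=2^{(1+o(1))m^22^m}$ for $n\ge2^m-m$.*

*Proof.* By [19], every class contains the extension of a facet of $\mathrm{BQP}^{m,N}$. An equivalence between two such extensions matches their nonzero columns, so it gives an equivalence in $\mathrm{BQP}^{m,N}$. Thus $\psi(m,n)=\psi(m,N)$.

A class in $\mathrm{BQP}^{m,N}$ has at most $2^{m+N}m!\,N!=2^{O(N\log N)}$ members. The result follows from Theorem 3.6 applied to $(m,N)$. □

## 4. Conclusion

We have determined $\log\varphi(m,n)$ to first order for all $1\le m\le n$ as $n\to\infty$. The lower bound comes from three sources.

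- **Permutations and spheres (Theorem 3.4):** at least $(n\sqrt m)^{(1-o(1))mn}$ facets, for $m\to\infty$ and $m\le n\le2^{(\log m)^2}$.
- **Spanned hyperplanes (3.3):** at least $(nN^m)^{(1-o(1))N}$ facets, for $m\to\infty$ and $n\ge2^{(\log m)^2}$.
- **Extensions of one facet from [19]:** $\binom n{2^m-m}$ facets, which is the correct order for fixed $m$.

The facets in the first two families are obtained by decomposing valid inequalities, and we do not give their coefficients in closed form. The lower-order terms in (1.1) remain undetermined. In particular, we do not know whether $\varphi(m,n)$ is within a factor $2^{O(mn)}$ of $(n\sqrt m)^{mn}$ when $m\le n\le2^m$.
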